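# How large must a switching be to make the 2-core of a random graph cospectral?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an Erdős–Rényi graph on $n$ vertices whose average degree $\lambda\le n/2$ exceeds one and stays bounded away from it. Van de Berg and Van Werde showed that a switching of fixed size $m$ typically cannot produce a cospectral mate of the giant's $2$-core, provided that $\lambda=o(n^{1/(2m+2)})$. We prove this for all switchings of size at most $cn$ and for the whole range of $\lambda$, where $c>0$ depends only on the lower bound for $\lambda$. Once $\lambda$ exceeds a large absolute constant, the size may be as large as $(1-2\lambda^{-1/10})n$. The proofs turn a switching into an eigenvector with entries in a $\mathbb Z[x]$-module and restrict where such an eigenvector can vanish.

## 1. Introduction

Two non-isomorphic graphs with the same adjacency eigenvalues are called *cospectral mates*. Almost every tree has a mate by a theorem of Schwenk [8], whereas Haemers' conjecture predicts that almost no graph has one [9]. Sparse random graphs lie between these two settings.

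Van de Berg and Van Werde [10] studied the giant component $C_{\rm giant}$ of $G(n,p)$ with $p=\lambda/n$. They found that its pendant trees make it cospectral when $\lambda>1$ is fixed. Pruning these trees leaves the $2$-core
$$\mathcal C:=\operatorname{Core}_2(C_{\rm giant}),$$
whose vertex set we denote by $V$. They conjectured that $\mathcal C$ is typically determined by its spectrum whenever $1<\lambda\le n/2$ stays bounded away from one [10, Conjecture 1.3]. Their main theorem excludes mates that arise from a change of basis on a bounded number of vertices. We show that such a change of basis must involve a positive fraction of all vertices, and nearly all of them if $\lambda$ is large.

Throughout, $\lambda$ may depend on $n$, and *with high probability* means with probability tending to one as $n\to\infty$.

### 1.1. A switching must be macroscopic

The following is a rephrasing of [10, Definition 1.4]. Godsil–McKay switching [3] is the best-known example.

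**Definition 1.1.** A graph $H$ is obtained from $G$ by a *switching of size at most $m$* if their vertex sets can be identified so that $A_H=Q^{\mathsf T}A_GQ$ for a real orthogonal matrix $Q$ that fixes all but at most $m$ of the standard basis vectors $e_u$.

Every cospectral mate is obtained by a switching of size at most the number of vertices. The conjecture thus asks for the following theorem without the restrictions on $m$, and for all $\lambda\le n/2$.

**Theorem 1.2** (Van de Berg and Van Werde [10, Theorem 1.7]). *Fix $m\ge1$. If $\lambda>1$ is bounded away from one and $\lambda=o(n^{1/(2m+2)})$, then with high probability no switching of size at most $m$ yields a cospectral mate of $\mathcal C$.*

Their proof uses the absence of connected subgraphs with two cycles and at most $2m+1$ vertices. Such subgraphs are present when $m$ is a large multiple of $\ln n$, so that argument cannot go past logarithmic size. Our main result reaches linear size and covers the full range of $\lambda$ in the conjecture.

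**Theorem 1.3.** *There is an absolute constant $\lambda_0$, and for every $\lambda_*>1$ a constant $c>0$, with the following property. Suppose that*

1. *$\lambda_*\le\lambda\le n/2$ and $m\le cn$, or*
2. *$\lambda_0\le\lambda\le n/2$ and $m\le(1-2\lambda^{-1/10})n$.*

*Then, with high probability, every graph obtained from $\mathcal C$ by a switching of size at most $m$ is isomorphic to $\mathcal C$.*

For instance, at a sufficiently large constant average degree, no switching that fixes one percent of the $n$ vertices can give a mate. The fixed vertices may be chosen after seeing the graph, and nothing is assumed about the entries of $Q$.

### 1.2. Where can an eigenfunction vanish?

We deduce Theorem 1.3 from two results on solutions of the eigenvalue equation. Put $R:=\mathbb Z[x]$.

**Definition 1.4.** An *eigenfunction* of a graph $G$ is a map $\phi$ from its vertex set to an $R$-module such that, at every vertex $u$,
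$$\sum_{w\sim u}\phi(w)=x\,\phi(u).\tag{1.1}$$
Its *support* is the set $\{u:\phi(u)\ne0\}$.

Eigenvectors over any field are examples, with $x$ acting as the eigenvalue. So are the rows of a switching matrix reduced modulo one; see Lemma 2.1. Reducing an eigenfunction modulo a submodule gives another eigenfunction.

Let $N(X)$ be the set of vertices with a neighbor in $X$. As in [10], the *neighborhood graph* $G_X$ has vertex set $X\cup N(X)$ and consists of the edges that meet $X$.

**Theorem 1.5.** *For every $\lambda_*>1$ there is $\delta>0$ such that the following holds with high probability if $\lambda_*\le\lambda\le\ln^2n$. Whenever $X$ is the support of an eigenfunction of $\mathcal C$ and $\#X\le\delta\lambda^{-12}n$, the graph $\mathcal C_X$ is a disjoint union of cycles. Moreover, the union $Z$ of all these supports satisfies $\#(Z\cup N(Z))\le\ln n$, with neighbors taken in $\mathcal C$.*

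In the next theorem, $Z$ is the set given by Theorem 1.5 for $\lambda_*=2$ if $\lambda\le\ln^2n$, and $Z:=\emptyset$ otherwise.

**Theorem 1.6.** *There is an absolute constant $\lambda_0$ such that, for $\lambda_0\le\lambda\le n/2$, with high probability every eigenfunction $\phi$ of $\mathcal C$ has the following properties.*

1. *If its support has at most $\lambda^{-1/3}n$ vertices, then the support lies in $Z$.*
2. *If it has at least $\lambda^{-1/10}n$ zeros, then $\phi(V\setminus Z)$ generates a finite module of order at most $8\lambda^{1/10}$.*

In this range of $\lambda$, a real eigenvector of $\mathcal C$ is therefore either supported in $Z$ or has fewer than $\lambda^{-1/10}n$ zero entries.

### 1.3. Related work and open questions

In dense random graphs, other classes of matrices $Q$ have been excluded. For fixed $p$, Wang and Zhao [12] treated rational matrices with a fixed common denominator, and Zhao [15] allowed the entries to have denominators of size $o((n/\ln n)^{1/10})$. Xiang [14] proved that $G(n,1/2)$ is typically determined by its generalized spectrum, which covers all $Q$ that fix the all-ones vector. These results do not restrict the size of the switching. They restrict $Q$ in other ways, and they do not apply at constant average degree.

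Several of our ingredients have precedents.

- Lemma 2.2 and the first part of Lemma 3.1 come from [10]. We include short proofs.
- Cycles on which every second vertex has degree two govern the kernel of the $2$-core, as shown by Glasgow, Kwan, Sah and Sawhney [2]. Inequality (3.1) expresses that such cycles are subcritical.
- The arithmetic study of $Q$ goes back to Wang and Xu [11]. Modules over $\mathbb Z[x]$ are used for this purpose by Lvov and Van Werde [5] and in [14].
- Rudelson and Vershynin [7] viewed an eigenvector with many small coordinates as an approximate solution of an overdetermined system.
- Our treatment of all primes at once is inspired by Nguyen and Wood [6]. Lemma 4.3 follows the method of Halász [4], and Lemma 4.5 adapts Wood's way of counting maps to a finite group [13].

The conjecture of [10] is not settled here. Our constant $c$ is small and $\lambda_0$ is large, and we have not optimized the exponent $1/10$. A natural next step would be to exclude switchings of size $(1-\varepsilon)\#V$ for every fixed $\lambda>1$ and $\varepsilon>0$.

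### 1.4. Outline

Section 2 derives Theorem 1.3 from Theorems 1.5 and 1.6. These are proved in Sections 3 and 4, respectively. We write $[n]$ for the vertex set of $G(n,p)$ and always assume that $n$ is large.

## 2. A switching yields an eigenfunction — Proof of Theorem 1.3

**Lemma 2.1.** *Let $G$ be a connected graph on $d$ vertices, and let $H$ be obtained from it by a switching of size at most $m<d$. Let $x$ act on $\mathbb R^d/\mathbb Z^d$ as $A_H$. The labeling of $H$ and the matrix $Q$ can be chosen so that*
$$\phi(u):=Q^{\mathsf T}e_u+\mathbb Z^d$$
*is an eigenfunction of $G$ whose support $X$ has at most $m$ vertices, and so that $Qe_y=e_y$ for all $y\notin X$.*

*Proof.* Choose the labeling and $Q$ so that $Q$ fixes as many basis vectors as possible. Equation (1.1) follows from $A_HQ^{\mathsf T}=Q^{\mathsf T}A_G$. The function $\phi$ vanishes at every fixed vertex, so $\#X\le m$.

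Suppose that $\phi(u)=0$. Then $Q^{\mathsf T}e_u$ is an integral unit vector, say $\pm e_{u'}$. Take a fixed vertex $y$, and take $j$ such that $G$ has a walk of length $j$ from $u$ to $y$. Then
$$0<e_u^{\mathsf T}A_G^je_y=\pm\, e_{u'}^{\mathsf T}A_H^je_y,$$
so the sign is positive. If $u'\neq u$, then neither $u$ nor $u'$ is fixed, and exchanging their labels in $H$ gives an additional fixed vertex. Hence $u'=u$. ∎

We keep the setting of Lemma 2.1 in the next two lemmas. The first is a version of [10, Lemma 3.10].

**Lemma 2.2.** *If $G_X$ is a disjoint union of cycles, then $H\cong G$.*

*Proof.* List $X$ first, so that $Q=Q_0\oplus I$ and
$$A_G=\begin{pmatrix}B&W\\W^{\mathsf T}&C\end{pmatrix},\qquad A_H=\begin{pmatrix}Q_0^{\mathsf T}BQ_0&Q_0^{\mathsf T}W\\W^{\mathsf T}Q_0&C\end{pmatrix}.$$
The matrices $W$ and $Q_0^{\mathsf T}W$ have the same zero columns. Delete the corresponding vertices and replace $C$ by zero. This shows that $G_X$ and $H_X$ have the same vertex set and are conjugate by an orthogonal matrix that fixes the vertices of $Y:=N(X)\setminus X$.

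It follows that $H_X$ has average degree $2$ and largest eigenvalue $2$, so it is $2$-regular. Also, the two graphs have equally many walks of each length between any two vertices of $Y$. Their distances on $Y$ therefore agree, including infinite ones.

The projection onto the eigenspace of the eigenvalue $2$ is the same polynomial in the adjacency matrix for both graphs. Its diagonal entry at $y\in Y$ is the reciprocal of the length of the cycle through $y$. Thus these lengths agree as well.

Every cycle of $G_X$ meets $Y$, because $G$ is connected and $\#X<d$. It therefore corresponds to a cycle of $H_X$ of the same length, carrying the same vertices of $Y$ at the same mutual distances. By counting vertices, $H_X$ has no further cycles. An isometry between two subsets of a cycle extends to a rotation or reflection. Hence there is an isomorphism $G_X\to H_X$ that fixes $Y$ pointwise. Extending it by the identity gives $G\cong H$. ∎

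**Lemma 2.3.** *If $\Gamma\subseteq\mathbb R^d/\mathbb Z^d$ is a subgroup of finite order $q$, then at most $q^3$ vertices $u$ satisfy $\phi(u)\in\Gamma\setminus\{0\}$.*

*Proof.* A nonzero $g\in\Gamma$ has a coordinate $i$ at distance at least $1/q$ from $\mathbb Z$. If $\phi(u)=g$, then $|Q_{ui}|\ge1/q$. Column $i$ of $Q$ is a unit vector, so this happens for at most $q^2$ vertices $u$. ∎

*Proof of Theorem 1.3.* Take $\lambda_0\geq4^{10}$ as in Theorem 1.6, and consider case (2). With high probability $\#V\ge n-\lambda^{-13}n$; see Lemma 4.1. The eigenfunction $\phi$ of Lemma 2.1 then has at least $\#V-m\ge\lambda^{-1/10}n$ zeros. Theorem 1.6(2) and Lemma 2.3 give
$$\#X\le512\lambda^{3/10}+\ln n\le\lambda^{-1/3}n.$$
Theorem 1.6(1) now yields $X\subseteq Z$. If $\lambda>\ln^2n$, then $X$ is empty and $Q=I$. Otherwise $\#X\le\ln n$, and Theorem 1.5 and Lemma 2.2 show that $H\cong\mathcal C$.

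For case (1), taking $c\le1/2$ lets us assume that $\lambda_*\le\lambda\le\lambda_0$. With high probability $\#V\ge c'n$ for some $c'=c'(\lambda_*)>0$; see for example [1]. Take $c<\min\{c',\delta\lambda_0^{-12}\}$ and apply Lemma 2.1, Theorem 1.5 and Lemma 2.2. ∎

## 3. Small supports lie on cycles — Proof of Theorem 1.5

### 3.1. Zeros along a path are equally spaced

**Lemma 3.1.** *Let $X$ be the support of an eigenfunction $\phi$ of a graph $G$ with minimum degree at least $2$. Call the vertices of $G_X$ outside $X$ marked.*

1. *The graph $G_X$ has minimum degree at least $2$, and no two marked vertices are adjacent in it.*
2. *Along any path of $G_X$ whose vertices all have degree $2$ in $G_X$, the marked vertices are equally spaced.*

*Proof.* Vertices of $X$ keep their degree. A marked vertex with exactly one neighbor in $X$ would violate (1.1). Marked vertices are non-adjacent by the definition of $G_X$.

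For (2), let $w_{-k},w_0,w_l$ be three consecutive marked vertices on the path, indexed by position. By symmetry, assume that $k\le l$. For $-k<i<l$, equation (1.1) reads
$$\phi(w_{i-1})+\phi(w_{i+1})=x\phi(w_i).$$
Since $\phi(w_0)=0$, induction gives $\phi(w_i)=-\phi(w_{-i})$ for $0\le i\le k$. Thus $\phi(w_k)=0$, and so $l=k$. ∎

Part (2) leaves only polynomially many ways to mark a long path. This will allow a first moment argument for $\lambda$ arbitrarily close to one.

### 3.2. The cost of having no further neighbors in the core

For $U\subseteq[n]$, let $D(U)$ be the set of vertices in those components of $G(n,p)-U$ that contain a cycle.

**Lemma 3.2.** *Fix $\lambda_*>1$. There are constants $\eta,\kappa\in(0,1)$ and, for each $\lambda\ge\lambda_*$, a number $\sigma>0$ with $e^{-\sigma\lambda}\le(\kappa/\lambda)^2$, such that with high probability $\#D(U)\ge\sigma n$ for all $U$ with $\#U\le\eta n$.*

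*Proof.* For $\mu>1$, let $\beta(\mu)\in(0,1)$ solve $1-\beta=e^{-\mu\beta}$. With $a=\mu\beta(\mu)$ we have $\mu=a/(1-e^{-a})$, and hence
$$\mu e^{-\mu\beta(\mu)/2}=\frac{a/2}{\sinh(a/2)}<1.\tag{3.1}$$
By continuity and compactness, we can cover $[\lambda_*,\infty)$ by finitely many intervals $I$, each with a left endpoint $\mu>1$ and a number $0<\sigma<\beta(\mu)$ such that $\sup_{\lambda\in I}\lambda e^{-\sigma\lambda/2}<1$. For the unbounded interval, take $[20,\infty)$ and $\sigma=1/2$. Let $\kappa$ be the largest of these suprema. Adding edges can only enlarge $D(U)$, so it suffices to treat a fixed $\lambda=\mu$ and a fixed $\sigma<\beta(\mu)$.

Choose $1<\mu'<\mu$ and $\sigma<\sigma'<\beta(\mu')$, and put $\tau_0=(\sigma'-\sigma)/2$. Fix $U$ and explore the components of $G(n,\mu'/n)-U$, processing one vertex per step. The number of undiscovered vertices after $j$ steps is stochastically dominated by $\operatorname{Bin}(n,e^{-\mu'j/n})$. A component is completed at step $j$ only if this number equals $n-\#U-j$.

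We have $e^{-\mu'\tau}<1-\tau$ for all $\tau\in[\tau_0,\sigma']$. For small $\eta$, Chernoff's bound therefore shows that no component is completed between steps $\tau_0n$ and $\sigma'n$, except with probability $e^{-\Omega(n)}$. This gives a component with at least $\sigma n$ vertices. Adding each edge independently with probability $(\mu-\mu')/n$ ensures that it contains a cycle, again except with probability $e^{-\Omega(n)}$.

The implicit constants do not depend on $\eta$ once $\eta$ is small. There are at most $(e/\eta)^{\eta n}$ sets $U$, so a union bound finishes the proof. ∎

### 3.3. Counting neighborhood graphs

*Proof of Theorem 1.5.* Let $\delta\le\eta^2$ be small. Put $B=\sqrt\delta\,\lambda^{-6}n$ and $s=\lfloor B^2/n\rfloor=\lfloor\delta\lambda^{-12}n\rfloor$. The probability that some set of $s$ vertices meets at least $B$ edges is at most
$$(en/s)^s(e\lambda s/B)^B\le e^B(e\sqrt\delta)^B=o(1).$$
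We may thus assume that there is no such set, and that the conclusion of Lemma 3.2 holds.

Call a connected graph $F$ on a set $U\subseteq[n]$, with some vertices marked, *admissible* if it has at most $B$ edges and has both properties in Lemma 3.1. Say that $F$ *occurs* if

- all its edges are present in $G(n,p)$,
- $\#D(U)\ge\sigma n$, and
- no unmarked vertex of $F$ has a neighbor in $D(U)$.

The edges inside $U$, outside $U$, and between $U$ and its complement are independent. If $F$ has $e(F)$ edges and $u(F)$ unmarked vertices, it follows that
$$\mathbb P(F\text{ occurs})\le p^{e(F)}(1-p)^{u(F)\sigma n}\le p^{e(F)}(\kappa/\lambda)^{2u(F)}.\tag{3.2}$$

Let $X$ be the support of an eigenfunction with $\#X\le s$, and let $F$ be a component of $\mathcal C_X$. We claim that $F$ occurs. It is admissible, and $\#U\le e(F)\le B\le\eta n$, so only the last condition needs proof. Suppose that $u\in X\cap U$ has a neighbor $w\in D(U)$. Add to $\mathcal C$ the edge $uw$, a path in $G(n,p)-U$ from $w$ to a cycle, and that cycle. The result is a subgraph of the giant with minimum degree at least $2$, so it lies in $\mathcal C$. But then $w$ is a vertex of $F$, contradicting $w\notin U$.

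It remains to count the admissible graphs that occur. A path of $\ell$ vertices of degree $2$ has at most $(\ell+1)^3$ permitted markings, since the marked positions form an arithmetic progression. At least $(\ell-1)/2$ of its vertices are unmarked. Define
$$\omega:=\sum_{\ell\ge0}(\ell+1)^3\lambda^\ell(\kappa/\lambda)^{\ell-1}=C_1\lambda,$$
where $C_1\geq1$ depends only on $\kappa$.

Suppose that $F$ is not a cycle. Suppressing its vertices of degree $2$ gives a multigraph with $k$ vertices and $k+r$ edges, where $1\le r\le B$ and $1\le k\le2r$. Its vertices and their marks can be chosen in at most $(2en/k)^k$ ways. Its edges can be chosen in at most $\binom{k^2+k+r}{k+r}\le(2ek)^{k+r}$ ways. Summing (3.2) over the ways to subdivide and mark one edge contributes a factor of at most $p\omega$. The expected number of such graphs that occur is therefore at most
$$\sum_{1\le r\le B}\ \sum_{k=1}^{2r}\Bigl(\frac{2en}{k}\Bigr)^k(2ekp\omega)^{k+r}\le\sum_{1\le r\le B}\Bigl(\frac{C_2\lambda^6r}{n}\Bigr)^r,$$
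where $C_2$ depends only on $\kappa$. If $C_2\sqrt\delta\le1/2$, then the $r$th term is at most $2^{-r}$, and it tends to zero for each fixed $r$. So with high probability only cycles occur.

At least half of the vertices of an admissible cycle are unmarked. By (3.2), the expected total length of the cycles that occur is at most
$$\sum_{\ell\ge3}\lambda^\ell(\ell+1)^3(\kappa/\lambda)^\ell=O(1).$$
These cycles cover $Z\cup N(Z)$, so Markov's inequality completes the proof. ∎

## 4. Many zeros force few values — Proof of Theorem 1.6

In this section $\lambda_0\le\lambda\le n/2$, all implicit constants are absolute, and $\lambda_0$ is sufficiently large. Let $A$ be the adjacency matrix of $G(n,p)$, and set
$$\varepsilon=\lambda^{-1/10},\qquad\gamma=\lambda^{-1/9},\qquad K=\lambda^{1/4},\qquad t=\lambda^{-3/8}n.$$
Put $b=\lambda^{-13}n$ if $\lambda\le\ln^2n$, and $b=0$ otherwise.

### 4.1. From the core to the full graph

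An *almost eigenfunction* is a map from $[n]$ to an $R$-module that satisfies (1.1) in $G(n,p)$ at all but at most $b$ vertices. For an eigenfunction $\phi$ of $\mathcal C$, let $\phi^\circ$ be equal to $\phi$ on $V\setminus Z$ and to zero elsewhere on $[n]$.

**Lemma 4.1.** *With high probability, $n-\#V\le b$ and $\phi^\circ$ is an almost eigenfunction for every eigenfunction $\phi$ of $\mathcal C$.*

*Proof.* Let $s_1=\lceil\lambda^{-14}n\rceil$ if $\lambda\le\ln^2n$, and $s_1=1$ otherwise. For $s_1\le s\le n/2$, a given set of $s$ vertices has at most $s$ outgoing edges with probability at most $e^{-\lambda s/16}$. Since $\ln(en/s)=O(\sqrt\lambda)$, with high probability there is no such set.

In particular, no union of components has between $s_1$ and $n/2$ vertices. Hence the largest component misses fewer than $s_1$ vertices. Pruning it to its $2$-core removes fewer than $s_1$ further vertices, because the first $s_1$ removed vertices would have at most $s_1$ outgoing edges. Thus $n-\#V\le2(s_1-1)$.

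The equation for $\phi^\circ$ can fail only on $([n]\setminus V)\cup Z\cup N(Z)$. By Theorem 1.5, this set has at most $b$ vertices. ∎

### 4.2. Overdetermined systems over all finite fields

For a map $\psi$ from $[n]$ to an abelian group and a set $T\subseteq[n]$, define
$$\rho_T(\psi):=\max_g\ \mathbb P\Bigl(\sum_{u\in T}\xi_u\psi(u)=g\Bigr),$$
where the $\xi_u$ are independent Bernoulli variables with mean $p$. Recall that the simple $R$-modules are the fields $R/\mathfrak m$ with $\mathfrak m$ maximal, and that these fields are finite. There are infinitely many of them, but the next lemma treats them all at polynomial cost.

**Lemma 4.2.** *Fix $\rho\in(0,1)$ and sets $S,T,W\subseteq[n]$ with $T\cap W=\emptyset$ and $k:=\#W-\#S-2\ge1$. Consider the event that, for some maximal ideal $\mathfrak m$, a map $\psi:[n]\to R/\mathfrak m$ vanishes outside $S$, satisfies (1.1) at every vertex of $W$, and has $\rho_T(\psi)\le\rho$. This event has probability at most*
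$$n^{11}\binom{\#W}{k}\rho^k.$$

*Proof.* Condition on all edges except those between $W$ and $T$. Write $W=\{u_1,u_2,\dots\}$, and at step $j$ reveal the edges from $u_j$ to $T$. This determines $a_j\in R^S$, the restriction to $S$ of row $u_j$ of $xI-A$. For a prime ideal $\mathfrak q$, let $r_j(\mathfrak q)$ be the rank of $a_1,\dots,a_j$ over the fraction field of $R/\mathfrak q$. Enlarging $\mathfrak q$ cannot increase this rank.

*Approximating $\mathfrak m$.* Suppose that $(\mathfrak m,\psi)$ witnesses the event. We construct primes $0=\mathfrak q_0\subseteq\mathfrak q_1\subseteq\dots\subseteq\mathfrak m$ with
$$r_j(\mathfrak q_j)=r_j(\mathfrak m).\tag{4.1}$$
At step $j$, start with $\mathfrak q=\mathfrak q_{j-1}$. If $r_j(\mathfrak q)>r_j(\mathfrak m)$, let $h$ be the first minor of $a_1,\dots,a_j$, in a fixed order, that has size $r_j(\mathfrak q)$ and does not lie in $\mathfrak q$. Then $h\in\mathfrak m$. Replace $\mathfrak q$ by a prime inside $\mathfrak m$ that is minimal over $\mathfrak q+(h)$. Repeat until the ranks agree, and call the result $\mathfrak q_j$. Since $R$ has Krull dimension two, there are at most two replacements during the whole process.

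Each replacement has at most $n^4$ possible outcomes. To see this, note that every minor has degree at most $n$, and the absolute values of its coefficients sum to at most $n^n$. There are three cases.

- If $\mathfrak q=0$, the outcomes correspond to the irreducible factors of $h$ in $R$. There are at most $n+n\log_2n$ of these.
- If $\mathfrak q=(\ell)$ for a prime number $\ell$, they correspond to the at most $n$ irreducible factors of $h$ modulo $\ell$.
- Otherwise $\mathfrak q=(f)$, where $f$ is a nonconstant irreducible factor of an earlier minor. Its Mahler measure is at most $n^n$. The resultant of $f$ and $h$ is thus a nonzero integer in $(f,h)$ of absolute value at most $n^{2n^2}$. It has at most $2n^2\log_2n$ prime divisors $\ell$. Since $f$ is primitive, at most $n$ prime ideals contain each $(\ell,f)$.

Record the step of each replacement and the position of its outcome in a fixed ordering of the possibilities. There are at most $(1+n^5)^2\le n^{11}$ records. For a fixed record, $\mathfrak q_j$ is determined by the edges revealed up to step $j$, without reference to $\mathfrak m$. (Instructions that cannot be carried out are ignored.)

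*Redundant rows.* Fix a record. Call step $j$ *redundant* if $a_j$ lies in the span of the earlier rows over the fraction field of $R/\mathfrak q_{j-1}$. Let $\pi_j$ be the conditional probability of this given the earlier steps. For any $k$ prescribed steps, successive conditioning shows that the probability that each is redundant and has $\pi_j\le\rho$ is at most $\rho^k$. It remains to show that a witness with this record forces $k$ such steps.

The rank $r_j(\mathfrak m)$ increases at most $\#S$ times. By (4.1), every step with neither an increase nor a replacement is redundant. This gives at least $k$ redundant steps.

Next, let $a$ be any possible value of the $j$th row that would make step $j$ redundant. The rank of $a_1,\dots,a_{j-1},a$ modulo $\mathfrak m$ is at most $r_{j-1}(\mathfrak q_{j-1})=r_{j-1}(\mathfrak m)$. So $a$ lies in the span of the earlier rows modulo $\mathfrak m$, and hence $a\cdot\psi=0$. The set of these rows $a$ is determined by the earlier steps, and all its members satisfy this one equation. Its conditional probability $\pi_j$ is therefore at most $\rho_T(\psi)\le\rho$. ∎

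### 4.3. Supports of intermediate size do not occur

*Proof of Theorem 1.6(1).* Suppose that the support of $\phi$ has at most $\lambda^{-1/3}n$ vertices and is not contained in $Z$. The module $M$ generated by $\phi(V\setminus Z)$ is nonzero and finitely generated, so it has a maximal proper submodule $L$. By Lemma 4.1, $\psi:=(\phi\bmod L)^\circ$ is a nonzero almost eigenfunction with values in a field $M/L\cong R/\mathfrak m$.

Let $S$ be its support and $s=\#S$. The eigenfunction $\phi\bmod L$ is not supported in $Z$. If $\lambda\le\ln^2n$, Theorem 1.5 therefore gives $s\ge\delta\lambda^{-12}n-\ln n\ge b$. In all cases,
$$\max\{1,b\}\le s\le\lambda^{-1/3}n.\tag{4.2}$$
We show that with high probability there is no such $\psi$.

Take $s'=\min\{s,\lfloor1/p\rfloor\}$ vertices of $S$, and condition on all other $\xi_u$. Since $p\le1/2$, the probability that none of these $s'$ variables equals one is at least $1/4$. The probability that exactly one does is at least $s'p/4$. These two events give different sums, so
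$$\rho_S(\psi)\le1-s'p/4\le1-\min\{sp,1/2\}/4.$$

As $b\le s$, there is a set $W$ of $n-2s$ vertices outside $S$ at which (1.1) holds. Apply Lemma 4.2 with $T=S$ and $k=n-3s-2\ge n/2$, noting that $\binom{\#W}{k}\le n^2\binom ns$. After summing over $S$ and $W$, the probability for a given $s$ is at most
$$n^{13}(en/s)^{3s}e^{-\min\{\lambda s,\,n/2\}/8}\le n^{-2}\exp\Bigl(18s\ln\frac{en}s-\frac{\min\{\lambda s,n/2\}}8\Bigr).$$
Here we used $n\le(en/s)^s$. By (4.2), we have $\ln(en/s)=O(\sqrt\lambda)$ and $s\ln(en/s)=O(n\lambda^{-1/3}\ln\lambda)$. The exponent is thus negative, and the sum over $s$ tends to zero. ∎

### 4.4. Over a field, the values concentrate on a small subgroup

We say that a subgroup $\Gamma$ *misses* a vertex $u$ if $\psi(u)\notin\Gamma$. Let $\|\cdot\|$ denote the distance to the nearest integer. For $p\le1/2$ we have $|1-p+pe^{2\pi i\theta}|\le1-4p\|\theta\|^2$. If $\psi$ takes values in a finite abelian group $M$, Fourier inversion hence gives
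$$\rho_T(\psi)\le\frac1{\#M}\sum_{\chi}\prod_{u\in T}\bigl(1-4p\|\chi(\psi(u))\|^2\bigr),\tag{4.3}$$
where $\chi$ runs over the characters $M\to\mathbb R/\mathbb Z$.

**Lemma 4.3.** *Let $\psi$ map $[n]$ to a finite abelian group $M$. If every subgroup of order at most $K$ misses more than $t$ vertices, then there is a set $T$ with $\#T\le3\gamma n$ and $\rho_T(\psi)\le6/K$.*

*Proof.* The function $f(\chi)=(\sum_u\|\chi(\psi(u))\|^2)^{1/2}$ is even and subadditive. Put
$$\Sigma=\{\chi:4\gamma pf(\chi)^2\le\ln K\}.$$
We claim that $\#\Sigma<\#M/K$. Suppose otherwise. Write an element of the group $\langle\Sigma\rangle$ as a shortest sum of elements of $\Sigma$, with partial sums $\chi_0,\dots,\chi_d$. The sets $\chi_{3i}+\Sigma$ are disjoint, so $d\le3K$. Hence $f^2\le9K^2\ln K/(4\gamma p)$ on $\langle\Sigma\rangle$.

The annihilator $\Gamma\subseteq M$ of $\langle\Sigma\rangle$ has order at most $K$. For $g\notin\Gamma$, the average of $\cos(2\pi\chi(g))$ over $\chi\in\langle\Sigma\rangle$ is zero. The average of $\|\chi(g)\|^2$ is then at least $1/(2\pi^2)$. By averaging $f^2$, the number of vertices that $\Gamma$ misses is at most
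$$2\pi^2\cdot\frac{9K^2\ln K}{4\gamma p}=O(n\lambda^{-7/18}\ln\lambda)\le t.$$
This contradiction proves the claim.

Now place each vertex in $T$ independently with probability $\gamma$. The right-hand side of (4.3) has expectation at most $(\#M)^{-1}\sum_\chi e^{-4\gamma pf(\chi)^2}\le2/K$. By Markov's inequality, each of the two required bounds fails with probability at most $1/3$. ∎

**Lemma 4.4.** *With high probability, for every almost eigenfunction with values in a field $R/\mathfrak m$ and with at least $\varepsilon n$ zeros, some additive subgroup of order at most $K$ misses at most $t$ vertices.*

*Proof.* Given a counterexample $\psi$, take $T$ from Lemma 4.3. Put $z=\lceil\varepsilon n\rceil$, and let $S$ be the complement of a set of $z$ zeros. Since $b\le\gamma n$, there is a set $W$ of $n-\lfloor4\gamma n\rfloor$ vertices outside $T$ at which (1.1) holds. Then $k=\#W-\#S-2$ lies between $0.9z$ and $z$.

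There are at most $(e/\varepsilon)^z$ choices for $S$ and $\exp(O(\gamma n\ln\lambda))\le e^z$ choices for $(T,W)$. Also $\binom{\#W}k\le\binom nz\le(e/\varepsilon)^z$. By Lemma 4.2, a counterexample exists with probability at most
$$n^{11}\bigl(e^3\varepsilon^{-2}(6/K)^{0.9}\bigr)^z=n^{11}\bigl(O(\lambda^{-1/40})\bigr)^z.$$
This tends to zero because $z\ge n^{9/10}$. ∎

### 4.5. From a small subgroup to a smaller submodule

**Lemma 4.5.** *With high probability, the following holds for every almost eigenfunction $\psi$ with at least $\varepsilon n$ zeros. If a subgroup of order at most $K$ misses at most $t$ vertices, then a submodule of order at most $8/\varepsilon$ misses at most $t(1+\log_2K)$ vertices.*

*Proof.* Start with the given subgroup. As long as some proper subgroup misses at most $t$ additional vertices, pass to it. After at most $\log_2K$ steps we reach a group $\Gamma$ that misses a set $E$ of at most $t(1+\log_2K)$ vertices, such that
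$$\text{every proper subgroup of }\Gamma\text{ misses more than }t\text{ vertices outside }E.\tag{4.4}$$
We bound the probability that this can happen while $\Gamma$ is not a submodule or has order greater than $8/\varepsilon$.

Let $W$ be the set of vertices outside $E$ at which (1.1) holds, and put $a=Kt=\lambda^{-1/8}n$. Then $\#E\le a$ and $\#W\ge n-2a$, so there are $\exp(O(a\ln\lambda))$ choices for $(E,W)$.

The group $\Gamma^+:=\Gamma+x\Gamma$ has order at most $K^2$, and $\Gamma$ is generated by at most $\log_2K$ elements. Up to isomorphism, there are therefore $\exp(O(\ln^2\lambda))$ choices for $\Gamma^+$, its subgroup $\Gamma$, and the homomorphism $x:\Gamma\to\Gamma^+$. Fix all these choices and condition on the edges that meet $E$.

*The contribution of $E$.* For $u\in W$, put $h(u)=\sum_{w\in E}A_{uw}\psi(w)$. Equation (1.1) becomes
$$\sum_{w\notin E}A_{uw}\psi(w)=x\psi(u)-h(u).\tag{4.5}$$
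In particular, $h(u)\in\Gamma^+$. The known vectors $(A_{uw})_{w\in E}$ with $u\in W$ generate a free abelian group of rank at most $\#E$. The function $h$ is given by a homomorphism from this group to $\Gamma^+$. So there are at most $K^{2a}$ possibilities for $h$, whatever the values of $\psi$ on $E$ are. Fix one of them.

*Counting candidates.* We claim that there are at most $e^{-\varepsilon n}(\#\Gamma)^n$ candidates for the restriction of $\psi$ to $[n]\setminus E$.

If $\Gamma$ is not a submodule, then $\{g\in\Gamma:xg\in\Gamma\}$ is a proper subgroup of $\Gamma$. For $u\in W$, equation (4.5) gives $x\psi(u)-h(u)\in\Gamma$, which confines $\psi(u)$ to one coset of that subgroup. This leaves at most $2^{-\#W}(\#\Gamma)^n$ candidates.

If instead $\#\Gamma>8/\varepsilon$, we use that $\psi$ has at least $z=\lceil\varepsilon n\rceil$ zeros, all outside $E$. This leaves at most
$$\binom nz(\#\Gamma)^{n-z}\le(e/8)^z(\#\Gamma)^n$$
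candidates. The claim follows in both cases.

*The probability of one candidate.* Fix a candidate that satisfies (4.4). For each nontrivial character $\chi$ of $\Gamma$, choose $\lceil t\rceil$ vertices $u\notin E$ with $\chi(\psi(u))\ne0$. At these vertices $\|\chi(\psi(u))\|\ge1/K$. Let $T$ be the set of all chosen vertices, so that $\#T\le2a$. Since $pt/K^2=\lambda^{1/8}$, inequality (4.3) gives
$$\rho_T(\psi)\le\frac{1+K\exp(-4\lambda^{1/8})}{\#\Gamma}\le\frac{1+1/\lambda}{\#\Gamma}.$$
Condition further on all edges except those between $W\setminus T$ and $T$. The equations (4.5) for $u\in W\setminus T$ are then independent, and there are at least $n-4a$ of them. They all hold with probability at most $e^{n/\lambda}(\#\Gamma)^{-n+4a}$.

Multiplying the bounds, the total probability is at most
$$\exp\bigl(-\varepsilon n+O(a\ln\lambda)\bigr)\le e^{-\varepsilon n/2}=o(1).\qquad∎$$

### 4.6. Bounding the module

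**Lemma 4.6.** *Let $q\ge1$, and let $M$ be a finitely generated $R$-module with more than $q$ elements. Then $M$ has a quotient with more than $q$ elements that is either simple or of order at most $q^2$.*

*Proof.* Assume that all simple quotients of $M$ have order at most $q$. Since $R$ is Noetherian, there is a chain $M=M_0\supset M_1\supset\cdots$ with simple successive quotients that continues until it reaches zero, if it ever does.

If $M_i/M_{i+1}\cong R/\mathfrak m$, then the localization $M_{\mathfrak m}$ is nonzero. Nakayama's lemma gives $M/\mathfrak mM\ne0$, so $R/\mathfrak m$ is a quotient of $M$ and has order at most $q$. The order of $M/M_i$ thus grows by a factor between $2$ and $q$ at each step. When it first exceeds $q$, it is at most $q^2$. ∎

*Proof of Theorem 1.6(2).* Assume the conclusions of part (1) and of Lemmas 4.1, 4.4 and 4.5, and that $\#Z\le\ln n$. Let $\phi$ have at least $\varepsilon n$ zeros. Suppose that the module $M$ generated by $\phi(V\setminus Z)$ has more than $q:=8/\varepsilon$ elements.

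Take a quotient $M/L$ as in Lemma 4.6. Then $\psi:=(\phi\bmod L)^\circ$ is an almost eigenfunction with values in $M/L$ and with at least $\varepsilon n$ zeros. Some subgroup of order at most $K$ misses at most $t$ vertices. If $M/L$ is simple, this is Lemma 4.4. Otherwise we can take $M/L$ itself, because $q^2=64\lambda^{1/5}\le K$.

Lemma 4.5 now gives a submodule $L'/L$ of order at most $q$ that misses at most $t(1+\log_2K)$ vertices. Since $M/L$ has more than $q$ elements, we have $L'\ne M$. The eigenfunction $\phi\bmod L'$ is therefore not supported in $Z$. However, the size of its support is at most
$$t(1+\log_2K)+\ln n\le\lambda^{-1/3}n.$$
This contradicts part (1). ∎
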